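# Solver Cost of Exactly Invariant Markov Kernels: Nearly Matching Bounds in the Information Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-marginal methods keep a posterior exactly invariant although its likelihood can only be estimated. We ask how much solver work this property requires. The prior is Gaussian, and a black-box solver returns unbiased estimates of the potential with values in $[0,B]$ and unknown law, so that $B^2$ calls buy one evaluation with variance at most one. We construct a Markov kernel that is reversible with respect to the true posterior for every such solver. If the Hessian of the potential and the Poincaré constant of the posterior are bounded, it decorrelates in stationarity after $O(B^2(1+\min\{H,\sqrt I\}))$ calls, up to powers of $\log B$. Here $H$ and $I$ bound the relative entropy and the relative Fisher information of the posterior with respect to the prior. No convexity is needed and the dimension does not enter. Conversely, when the dimension and $B$ are large powers of $H$, every kernel that is invariant for all solvers needs $\Omega(B^2H)$ calls on some strongly log-concave posterior. On the same posteriors, an inexact sampler with vanishing error needs only $O(B^2\log H)$ calls.

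## 1 Introduction

In many Bayesian inverse problems the forward map is computed by simulation, and the potential $\Phi$ (the negative log-likelihood) is available only through noisy estimates. Pseudo-marginal methods [3, 5] deal with this noise without losing invariance of the target. This exactness is what allows them to serve as mutation kernels in Sequential Monte Carlo (SMC), where they account for most of the cost.

Their usual tuning chooses the solver accuracy so that each log-likelihood estimate has variance of order one [12, 19]. We call this amount of work a *unit evaluation*. A pseudo-marginal random walk needs of order $d$ unit evaluations to decorrelate on a $d$-dimensional product target [19]. The high-accuracy sampler of [7] for noisy function values uses $\widetilde O(\kappa d)$ of them on log-concave targets with condition number $\kappa$. Dimension-free samplers based on function values use a number of evaluations proportional to the squared Lipschitz constant of the potential [14, 21]. Correlating the noise between steps can help [11], but this requires running the solver with the same randomness at two parameters, which is often impossible.

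Martínek, Hofstadler, Cox and Scheichl [16] reduce the cost of pseudo-marginal SMC by using cheap solvers early in the tempering sequence. The last stage then dominates. They suggest using a whole hierarchy of accuracies inside one mutation stage, and they combine an exact kernel with a cheap inexact one. This leads to two questions. What is the least solver work with which *any* exactly invariant kernel can decorrelate? And is exactness itself expensive?

We answer both in terms of the information gain, that is, the relative entropy $H$ of the posterior with respect to the prior. We also use the relative Fisher information $I$, the posterior mean of $|\nabla\Phi|^2$. It is an averaged version of the squared Lipschitz constant and is of order $d$ for product targets.

The construction rests on the following idea. Let $\Phi_s$ be the Gaussian smoothing of $\Phi$ with variance $s$. A cloud of single, very noisy solver calls supports an exact Gibbs sampler for $\Phi_s$, at a cost of about $1/s$ unit evaluations in any dimension. Our kernel removes the fine scales of the current state, moves the rest with this Gibbs sampler, and rebuilds the fine scales by annealing. One accept–reject step then corrects everything. The rebuilding costs roughly the entropy stored in the fine scales, and our lower bound shows that exact kernels cannot in general avoid this cost.

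The contributions are the following. All of them concern a Gaussian prior and a scalar unbiased solver with range $B$, and costs are in units of $B^2$ calls.

1. We construct a kernel that is exactly reversible for every solver. For bounded Hessian and Poincaré constant it decorrelates at cost $O(1+\min\{H,\sqrt I\})$, up to logarithms (Theorem 3.4). For product targets this replaces $d$ by $\sqrt d$.
2. For large enough dimension and $B$, every kernel that is invariant for all solvers costs $\Omega(H)$ on some nearly Gaussian posterior (Theorem 5.1). The dependence on $H$ is therefore optimal up to powers of $\log B$ (Theorem 3.5).
3. On the same class of posteriors, an inexact sampler costs $O(\log H)$ (Theorem 5.4). Exact invariance can thus raise the cost from logarithmic to linear in $H$.
4. For holomorphic potentials and a bounded Poincaré constant, a simpler exact kernel has a constant spectral gap. Its cost is polylogarithmic for analytic product targets (Proposition 6.1).

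Several ingredients are known. Poisson auxiliary variables make minibatch Gibbs and Metropolis steps exact in [22, 23], and Algorithm 2 is an instance of that device. The reweighting is annealed importance sampling [17], organized as in configurational-bias Monte Carlo [20] and delayed acceptance [10]. The outer step is that of the proximal sampler [9, 15], and smoothed gradients are compared with scores by a transport inequality as in [8]. An approximate sampler driven by scalar noisy observations appears in [24, Appendix U]. To our knowledge, the hierarchical kernel, its cost bound and the lower bound for arbitrary exact kernels are new.

Section 2 sets up the problem, and Section 3 presents the kernel and the main theorems. Section 4 proves the upper bound. Section 5 proves the lower bound and the separation from inexact sampling. Section 6 treats analytic potentials, and the appendix contains one technical proof.

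## 2 Bayesian inverse problems with bounded stochastic solvers

Let $\gamma=\mathcal N(0,\mathrm{Id})$ be the prior on $\mathbb R^d$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

### 2.1 Exact kernels and their cost

**Definition 2.1 (Solver).** Let $B\ge2$. A *solver* is a Markov kernel from $\mathbb R^d$ to $[0,B]$. A call at $u$ returns a fresh draw $Y$. The *potential* is $\Phi(u)=\mathbb E[Y]$, and the *posterior* is $\mu\propto e^{-\Phi}\gamma$.

For example, let $X,X'$ be independent runs of a bounded unbiased forward solver. With data $y$ and noise covariance $\Gamma$, one can take $Y=\frac12(y-X)^{\mathsf T}\Gamma^{-1}(y-X')$ plus a constant. A unit evaluation takes at most $B^2$ calls, and this order is attained when the variance of $Y$ is comparable to $B^2$. Algorithms see only the scalar outputs $Y$.

**Definition 2.2 (Exact kernel).** An *exact kernel* is a randomized algorithm that receives a point, makes $N$ adaptive solver calls and returns a point, such that its transition kernel $K$ satisfies $\mu K=\mu$ for **every** solver. Its *cost* is the supremum of $(\mathbb EN^2)^{1/2}$ over solvers and starting points.

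A composition of exact kernels is exact, and its cost is at most the sum of the costs. A pseudo-marginal chain fits the definition whenever its stored estimate can be drawn from its stationary conditional law at the start. This is possible for the Poisson estimator, by thinning.

Let $\mathcal F_b$ be the set of measurable $f$ with $|f|\le1$. Write $\mathcal E_K(f)=\frac12\mathbb E(f(U)-f(U'))^2$, where $U\sim\mu$ and $U'\sim K(U,\cdot)$. The next assumption is needed for efficiency only.

**Assumption 2.3.** The potential is $C^2$, and there are $\beta,C_{\mathrm P}\ge1$ and $H,I\ge0$ such that

$$\|\nabla^2\Phi\|_{\rm op}\le\beta,\tag{A1}$$
$$\operatorname{Var}_\mu f\le C_{\mathrm P}\,\mu(|\nabla f|^2)\quad\text{for all smooth } f,\tag{A2}$$
$$\mathrm{KL}(\mu\|\gamma)\le H,\qquad \mu(|\nabla\Phi|^2)\le I.\tag{A3}$$

We set $\kappa=\beta C_{\mathrm P}$. Since $0\le\Phi\le B$, (A1) implies $|\nabla\Phi|^2\le2\beta B$. Also $\mathrm{KL}(\mu\|\gamma)\le B$.

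### 2.2 Smoothing along a Brownian path

We use three standard facts; see [1, 4, 6].

- **(F1)** Let $\nu\propto e^{-V}$ with $\nabla^2V\succeq\mathrm{Id}/\tau$. Then $\nu$ has Poincaré constant $\tau$, and $\|F-\nu F\|_p\le C\sqrt{p\tau}\,\|\nabla F\|_p$ for $p\ge2$. Moreover,
$$W_2^2(\nu',\nu)\le2\tau\,\mathrm{KL}(\nu'\|\nu)\le\tau^2\,\|\nabla\log(d\nu'/d\nu)\|^2_{L^2(\nu')}.$$
- **(F2)** If $\nu$ has Poincaré constant $\tau$, then $\|F-\nu F\|_p\le Cp\sqrt\tau\,\mathrm{Lip}(F)$.
- **(F3)** For every event $A$, $\nu'(A)\le(\mathrm{KL}(\nu'\|\nu)+\log2)/\log(1/\nu(A))$.

Put $\Phi_s=\Phi*\mathcal N(0,s\,\mathrm{Id})$ and $\Phi_0=\Phi$. Let $(W_t)_{t\le1}$ be Brownian motion reweighted by $e^{-\Phi(W_1)}$. Write $U=W_1\sim\mu$ and $Z(s)=W_{1-s}$. Given $U$, the path is a Brownian bridge and can be drawn without solver calls. Define

$$k_s(z)=\mathrm{KL}\big(\mathrm{Law}(U\mid Z(s)=z)\,\|\,\mathcal N(z,s\,\mathrm{Id})\big),\qquad v_s(z)=\mathbb E[\nabla\Phi(U)\mid Z(s)=z].$$

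**Lemma 2.4.** Suppose $\|\nabla^2\Phi\|_{\rm op}\le b$ and (A3) holds. Then $\mathbb E\,k_s(Z(s))\le\min\{H,sI/2\}$, and

$$|v_s|\le\sqrt{2k_s/s},\qquad |v_s-\nabla\Phi_s|\le b\sqrt{2sk_s}.$$

*Proof.* The relative entropy of the law of $(Z(s),U)$ with respect to its unweighted counterpart is $\mathrm{KL}(\mu\|\gamma)$. The chain rule gives the bound $H$, and (F1) for $\mathcal N(z,s\,\mathrm{Id})$ gives the bound $sI/2$. By (F1), the two laws in the definition of $k_s(z)$ are within $W_2$-distance $\sqrt{2sk_s(z)}$. This proves the last inequality. It also proves the middle one, since integration by parts gives $v_s(z)=(z-\mathbb E[U\mid Z(s)=z])/s$. ∎

## 3 Hierarchical smoothing

### 3.1 Two exact building blocks

The first block targets a measure

$$\nu(dz)\propto\exp\Big(-\sum_ic_i\Phi_{s_i}(z)\Big)\,\mathcal N(m,\tau\,\mathrm{Id})(dz),\tag{1}$$

with finitely many real coefficients $c_i$ and variances $s_i>0$. Let $\phi_s$ be the density of $\mathcal N(0,s\,\mathrm{Id})$.

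> **Algorithm 1 (Cloud step from $z$).**
> 1. For each $i$, draw a $\mathrm{Poisson}(|c_i|B)$ number of points from $\mathcal N(z,s_i\mathrm{Id})$. Call the solver once at each.
> 2. Keep a point with probability $1-Y/B$ if $c_i>0$, and with probability $Y/B$ if $c_i<0$.
> 3. Return a draw $z'$ from the Gaussian density proportional to $\phi_\tau(z'-m)\prod_i\prod_{u\text{ kept for }i}\phi_{s_i}(u-z')$.

**Lemma 3.1.** Let $\nu$ have Poincaré constant $C_\nu$.

(i) Let $z\sim\nu$, and let $\Xi$ be drawn given $z$ from a smooth family whose Fisher information matrix in $z$ is at most $\vartheta\,\mathrm{Id}$. Then, for bounded $f$,
$$\operatorname{Var}_\nu f\le(2+C_\nu\vartheta)\,\mathbb E\operatorname{Var}(f(z)\mid\Xi).$$

(ii) For $\nu$ as in (1), Algorithm 1 is $\nu$-reversible and positive semidefinite. Its spectral gap is at least $(2+C_\nu B\sum_i|c_i|/s_i)^{-1}$.

*Proof.* (i) Put $g(\Xi)=\mathbb E[f(z)\mid\Xi]$ and $Gf(z)=\mathbb E[g(\Xi)\mid z]$. The Gibbs kernel $G$ is reversible and positive semidefinite, and its Dirichlet form is $\mathcal E=\mathbb E(g(\Xi)-f(z))^2=\mathbb E\operatorname{Var}(f\mid\Xi)$. The gradient $\nabla Gf(z)$ is the conditional mean of $g(\Xi)-f(z)$ times the score. By Cauchy–Schwarz, $\nu(|\nabla Gf|^2)\le\vartheta\mathcal E$, so $\operatorname{Var}(Gf)\le C_\nu\vartheta\mathcal E$. Finally, $\operatorname{Var}f-\operatorname{Var}(Gf)=\langle f,(1-G^2)f\rangle\le2\mathcal E$.

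(ii) For $c_i>0$, the kept points form a Poisson process with intensity $c_i(B-\Phi(u))\phi_{s_i}(u-z)$. For $c_i<0$, the intensity is $|c_i|\Phi(u)\phi_{s_i}(u-z)$. In both cases the density of the configuration depends on $z$ through the factor $e^{c_i\Phi_{s_i}(z)}\prod_u\phi_{s_i}(u-z)$. The exponentials cancel against (1). Step 3 is therefore the exact conditional draw of $z$ given the kept points. The intensities are at most $|c_i|B\phi_{s_i}(u-z)$, so the covariance of the score is at most $B\sum_i(|c_i|/s_i)\,\mathrm{Id}$. Now apply (i). ∎

The second block decides on a proposed move. It uses i.i.d. variables $D_i\in[-b,b]$, with $b\ge2$, whose mean $\Delta$ is the log Metropolis ratio. For the reverse move the variables must have the law of $-D_i$.

> **Algorithm 2 (Noisy acceptance).** Put $\lambda=b^2$. Draw a $\mathrm{Poisson}(2\lambda)$ number of variables $D_i$, and keep each with probability $(\lambda-D_i/2)/(2\lambda)$. Accept with probability $\min\{1,r\}$, where $r=\prod_{\rm kept}\frac{\lambda+D_i/2}{\lambda-D_i/2}$.

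**Lemma 3.2.** The acceptance probabilities of a move and its reverse have ratio $e^\Delta$. If $|\Delta|\le2$, both are at least $c$.

*Proof.* The kept values form a Poisson process with intensity $\lambda-D/2$ with respect to the law of $D$. For the reverse move, after a change of sign, the intensity is $\lambda+D/2$. The likelihood ratio of the second process to the first is $e^{-\Delta}r$. The reverse move is thus accepted with probability $\mathbb E[e^{-\Delta}r\min\{1,1/r\}]=e^{-\Delta}\mathbb E\min\{1,r\}$. By Campbell's formula, $\log r$ has mean $\Delta+O(1)$ and variance $O(b^2/\lambda)=O(1)$. Chebyshev's inequality gives the last claim. ∎

### 3.2 The hierarchical kernel

Fix $P\ge1$, $\delta\in(0,\frac12]$ and a large absolute constant $C_0$. Set

$$L=\Big\lceil C_0\log\frac{\kappa BP}\delta\Big\rceil,\quad T=\frac1{8\beta},\quad R=\frac1{\beta PL^5},\quad J=\lceil\log_2B\rceil,\quad n=\lceil PL^{12}\rceil.$$

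Let $s_j=2^{-j}R$ for $0\le j\le J$, let $s_{J+1}=0$, and let $\sigma_j=s_j-s_{j+1}$. The *anchor* is $Z_\star=Z(T)$. The *skeleton* consists of the points $Z_j=Z(s_j)$, so that $Z_{J+1}=U$. Define

$$\nu_\star\propto e^{-\Phi_R}\,\mathcal N(Z_\star,(T-R)\mathrm{Id}),\qquad \nu^z_{j,t}\propto e^{-t\Phi_{s_{j+1}}}\,\mathcal N(z,\sigma_j\mathrm{Id}).$$

Let $G_\star$ consist of $\lceil(2+2TB/R)L\rceil$ cloud steps for $\nu_\star$. For $j<J$, let $G^z_{j,l}$ consist of $\lceil3BL\rceil$ cloud steps for $\nu^z_{j,l/n}$. Under (A1) these targets have Poincaré constants at most $2T$ and $2\sigma_j$. By Lemma 3.1, each of these kernels then has norm at most $e^{-L}$ on mean-zero functions.

A *history* $\omega$ consists of a skeleton and, for each $j<J$, points $X_{j,0},\dots,X_{j,n}$ with $X_{j,n}=Z_{j+1}$. Its log-weight is

$$\ell(\omega)=\sum_{j<J}\Big[\Phi_{s_j}(Z_j)-\frac1n\sum_{l=0}^{n-1}\Phi_{s_{j+1}}(X_{j,l})\Big]+\Phi_{s_J}(Z_J)-\Phi(U).\tag2$$

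> **Algorithm 3 (Hierarchical kernel from $U$).** With probability $\frac12$, stay at $U$. Otherwise:
> 1. Draw $Z_\star,Z_0,\dots,Z_J$ from the Brownian bridge ending at $U$.
> 2. For $j<J$ and $l=n,\dots,1$, draw $X_{j,l-1}\sim G^{Z_j}_{j,l}(X_{j,l},\cdot)$. This gives $\omega$.
> 3. Draw $Z_0'\sim G_\star(Z_0,\cdot)$.
> 4. For $j=0,\dots,J-1$: draw $X'_{j,0}\sim\mathcal N(Z_j',\sigma_j\mathrm{Id})$, then $X'_{j,l}\sim G^{Z'_j}_{j,l}(X'_{j,l-1},\cdot)$ for $l=1,\dots,n$, and set $Z'_{j+1}=X'_{j,n}$.
> 5. Draw $U'\sim\mathcal N(Z_J',s_J\mathrm{Id})$. This gives $\omega'$.
> 6. Move to $U'$ if Algorithm 2 accepts with $\Delta=\ell(\omega')-\ell(\omega)$.

Formula (2) is a signed sum of $2(J+1)$ averages of $\Phi$ under known probability measures. One call per average therefore gives an unbiased estimate of $\Delta$ bounded by $b=2(J+1)B$, as step 6 requires.

Conditionally on $Z_\star$, let $\Pi$ be the law of $\omega$ when $U\sim\mu$. Let $\Pi^{\rm f}$ be the law produced by steps 4 and 5 from $Z_0'\sim\nu_\star$.

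**Proposition 3.3.** For every solver, $d\Pi/d\Pi^{\rm f}\propto e^\ell$, and Algorithm 3 is $\mu$-reversible and positive semidefinite.

*Proof.* Fix $j<J$, drop this index and write $\psi=\Phi_{s_{j+1}}$. Applying detailed balance to $G_1,\dots,G_n$ in turn gives

$$\phi_{\sigma}(X_0-Z)\,dX_0\prod_{l=1}^nG_l(X_{l-1},dX_l)\;e^{-\frac1n\sum_{l<n}\psi(X_l)}=\phi_\sigma(X_n-Z)\,e^{-\psi(X_n)}\,dX_n\prod_{l=1}^nG_l(X_l,dX_{l-1}).$$

Multiply over $j$. All smoothed potentials at skeleton points cancel against $\nu_\star$ and (2). What remains of $e^\ell\Pi^{\rm f}$ is the Wiener law of the skeleton, weighted by $e^{-\Phi(U)}$, times the backward chains of step 2. This is proportional to $\Pi$.

The proposal in steps 3–5 is $\Pi^{\rm f}$-reversible. By Lemma 3.2, steps 3–6 are $\Pi$-reversible. Steps 1 and 2 draw the auxiliary variables from their conditional law given $U$, so the kernel on $U$ is $\mu$-reversible. The holding step makes it positive semidefinite. ∎

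The main complexity results are the following.

**Theorem 3.4 (Cost of the hierarchical kernel).** Algorithm 3 is an exact kernel $K$ with cost at most $CB^2PL^{14}$. Suppose that Assumption 2.3 holds and

$$P\ge\max\Big\{\sqrt\kappa,\ \min\big\{H,\sqrt{I/\beta}\big\}\Big\}.\tag3$$

Then, for all $f\in\mathcal F_b$ and $k\ge0$,

$$\operatorname{Var}_\mu f\le C\kappa\,\mathcal E_K(f)+\delta,\qquad \operatorname{Var}_\mu(K^kf)\le e^{-ck/\kappa}+\delta.\tag4$$

The first inequality is a weak Poincaré inequality, a form of guarantee that is common for pseudo-marginal chains [2]. It controls the chain in stationarity or from a warm start.

**Theorem 3.5 (Optimality in the information gain).** There are absolute constants $\delta_0,H_0>0$ with the following property. Let $H\ge H_0$, $d=\lceil H^8\rceil$ and $B\ge H^{25}$. Consider the solvers with $\beta=1$, $C_{\rm P}=2$ and $\mathrm{KL}(\mu\|\gamma)\le H$. Let $\mathcal C$ be the infimum of the costs of exact kernels such that $\operatorname{Var}_\mu(Kf)\le\delta_0$ for all $f\in\mathcal F_b$ and all these solvers. Then

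$$c\,B^2H\le\mathcal C\le C\,B^2H\log^{14}B.$$

## 4 Complexity analysis of the hierarchical kernel

In this section Assumption 2.3 and (3) hold. We show that, given the anchor, the log-weight is nearly constant under both $\Pi$ and $\Pi^{\rm f}$.

### 4.1 One level

For $0\le j\le J$, write $\psi_j=\Phi_{s_{j+1}}$ and define

$$a_j(z)=1+\sqrt{\sigma_j}\,\|\nabla\psi_j\|_{L^2(\nu^z_{j,0})},\qquad m_{j,t}(z)=\nu^z_{j,t}(\psi_j),$$
$$q_j(z)=\Phi_{s_j}(z)+\log\nu^z_{j,0}(e^{-\psi_j})=m_{j,0}(z)-\int_0^1m_{j,t}(z)\,dt.$$

By (A1), $a_j$ is $\beta\sqrt{\sigma_j}$-Lipschitz. The log-weight splits as

$$\ell=Q+\sum_{j\le J}r_j,\qquad Q=\sum_{j\le J}q_j(Z_j),\tag5$$

where $r_j=\int_0^1m_{j,t}(Z_j)\,dt-\frac1n\sum_{l<n}\psi_j(X_{j,l})$ for $j<J$, and $r_J=\int_0^1m_{J,t}(Z_J)\,dt-\Phi(U)$.

**Lemma 4.1.** For $|t|\le2$ and $p\ge2$,

$$\|\psi_j-m_{j,t}(z)\|_{L^p(\nu^z_{j,t})}\le Cp\,a_j(z),\qquad |\nabla q_j(z)|\le C\beta\sqrt{\sigma_j}\,a_j(z).$$

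*Proof.* Drop $j$ and $z$. Since $\beta\sigma\le\frac18$, (F1) applies to $\nu_t$ with $\tau=2\sigma$. It gives $W_2(\nu_0,\nu_t)\le4\sigma\|\nabla\psi\|_{L^2(\nu_0)}$. As $|\nabla\psi|$ is $\beta$-Lipschitz, it follows that $\sqrt\sigma\|\nabla\psi\|_{L^2(\nu_t)}\le2a$. Applying the moment bound in (F1) to $|\nabla\psi|$ and then to $\psi$ proves the first claim.

Writing the integration variable as $z+\sqrt\sigma\xi$ and differentiating gives

$$\nabla_zm_t=\nu_t(\nabla\psi)-t\operatorname{Cov}_{\nu_t}(\psi,\nabla\psi),\qquad \partial_t\,\nu_t(\nabla\psi)=-\operatorname{Cov}_{\nu_t}(\psi,\nabla\psi).$$

For a unit vector $e$, the variance of $\langle e,\nabla\psi\rangle$ is at most $2\sigma\beta^2$. The covariance vector thus has norm at most $C\beta\sqrt\sigma a$. Hence $|\nabla(m_t-m_0)|\le C\beta\sqrt\sigma a$, which proves the second claim. ∎

The information gain enters through the next lemma.

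**Lemma 4.2.** Under the reweighted Brownian law, $\|a_j(Z_j)\|_L\le CL\sqrt P$ for all $j\le J$.

*Proof.* We have $a_J\le1+\sqrt{2\beta Bs_J}\le2$. Let $j<J$, so that $\sigma_j=s_{j+1}$. For $s\le R$, Lemma 2.4 and (3) give

$$\mathbb E\,k_s(Z(s))\le\min\{H,I/(\beta P)\}\le P,\qquad s|\nabla\Phi_s|^2\le3k_s.$$

By data processing, the law of $Z_{j+1}$ given $Z_j$ has relative entropy at most $k_{s_j}(Z_j)$ with respect to $\nu_{j,0}^{Z_j}$. By (F1), therefore,

$$a_j(Z_j)\le1+\big(3\,\mathbb E[k_{s_{j+1}}(Z_{j+1})\mid Z_j]\big)^{1/2}+\beta\sigma_j\sqrt{2k_{s_j}(Z_j)},$$

and so $\|a_j(Z_j)\|_2\le C\sqrt P$.

The point $Z_j$ is $(1-s_j)U$ plus an independent Gaussian of variance at most one. Its law has Poincaré constant at most $2C_{\rm P}$. Since $C_{\rm P}\mathrm{Lip}(a_j)^2\le\kappa\beta R\le\kappa/P\le P$, the claim follows from (F2). ∎

**Lemma 4.3.** Let $j<J$, and fix $Z_j=z$ with $a_j(z)\le L^2\sqrt P$. Run the chain $(X_{j,l})_l$ either forwards from $X_{j,0}\sim\nu^z_{j,0}$ or backwards from $X_{j,n}\sim\nu^z_{j,1}$. Then $\mathbb P(|r_j|>3L^{-2})\le e^{-L/2}$. In the forward case, the law of $X_{j,n}$ is within $e^{-L/2}$ of $\nu^z_{j,1}$ in total variation.

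*Proof.* Drop $j$ and $z$. Put $t_l=l/n$ in the forward case and $t_l=(l+1)/n$ in the backward case. Let $S=\frac1n\sum_{l<n}(\psi(X_l)-m_{t_l})$. Since $|\partial_tm_t|=\operatorname{Var}_{\nu_t}\psi\le Ca^2$, we have $|r_j+S|\le Ca^2/n\le L^{-2}$.

Suppose first that the $X_l\sim\nu_{t_l}$ are independent. Lemma 4.1 and the Marcinkiewicz–Zygmund inequality give $\|S\|_L\le CL^{3/2}a/\sqrt n\le CL^{-5/2}$. Hence $\mathbb P(|S|>L^{-2})\le e^{-L}$.

Now consider the actual chain, and let $t,t'$ be adjacent temperatures. The logarithm of $\|d\nu_t/d\nu_{t'}\|^2_{L^2(\nu_{t'})}$ is a second difference of the log-partition function, so it is at most $Ca^2/n^2\le1$. Let $G$ be the kernel at temperature $t'$, and let $h$ be complex with $|h|\le1$. By the norm bound for $G$, the measures $(h\nu_t)G$ and $\nu_t(h)\nu_{t'}$ differ by at most $2e^{-L}$ in total variation norm.

Apply this successively along the chain. With $h=1$ we obtain the claim about $X_n$. With $h=e^{i\theta\psi/n}$ we find that the characteristic function of $S$ is uniformly within $2ne^{-L}$ of its independent counterpart. Choose a smooth $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{[-2,2]}$. Fourier inversion for $\mathbb E\chi(L^2S)$ gives

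$$\mathbb P(|S|>2L^{-2})\le e^{-L}+Cne^{-L}\le e^{-L/2}.\qquad∎$$

At the last level, $s_J|\nabla\Phi|^2\le2L^{-5}$. By (F1), whether $U\sim\nu^z_{J,0}$ or $U\sim\nu^z_{J,1}$,

$$\mathbb P(|r_J|>1/L)\le e^{-L}.\tag6$$

### 4.2 Concentration of the log-weight

Let $\bar Q=\mathbb E[Q\mid Z_\star]$ under the reweighted Brownian law, and let $\mathcal G=\{|\ell-\bar Q|\le1\}$.

**Proposition 4.4.** For all anchors outside a set of probability $e^{-L/4}$,
$$\Pi(\mathcal G)\ge1-e^{-L/4},\qquad \Pi^{\rm f}(\mathcal G)\ge\tfrac12.$$

*Proof.* Given $Z_\star$, parametrize the skeleton by the vector $\xi$ of its standardized increments. Each $Z_j$ is a $\sqrt T$-Lipschitz affine function of $\xi$. Since $\beta T\le\frac12$, the law of $\xi$ under $\Pi$ satisfies (F1) with $\tau=2$.

Put $\Theta=\beta\sqrt T\sum_j\sqrt{\sigma_j}\,a_j(Z_j)$. By Lemma 4.1, $|\nabla_\xi Q|\le C\Theta$. Averaging over the anchor as well, Lemma 4.2 and (F1) give

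$$\|\Theta\|_L\le CL\sqrt{\beta RP}=CL^{-3/2},\qquad \|Q-\bar Q\|_L\le C/L.$$

Let $\mathcal A$ be the event that $|Q-\bar Q|\le\frac12$ and $a_j(Z_j)\le L^2\sqrt P$ for all $j$. By Markov's inequality, outside a set of anchors of probability $e^{-L/4}$,

$$\|\Theta\|_{L^2(\Pi)}\le1/L,\qquad \Pi(\mathcal A)\ge1-e^{-L/2}.\tag7$$

Fix such an anchor.

*An intermediate law.* Under $\Pi^{\rm i}$, draw $Z_0\sim\nu_\star$ and $Z_{j+1}\sim\nu^{Z_j}_{j,1}$ for $j\le J$, and then run the backward chains of step 2. The definition of $q_j$ gives $d\Pi/d\Pi^{\rm i}\propto e^Q$.

By (F1), the two laws of $\xi$ are within $W_2$-distance $C\|\Theta\|_{L^2(\Pi^{\rm i})}$. The function $\Theta$ is bounded, and its Lipschitz constant in $\xi$ is at most $\beta^2TR\le L^{-5}$. Hence

$$\|\Theta\|_{L^2(\Pi^{\rm i})}\le1/L+CL^{-5}\|\Theta\|_{L^2(\Pi^{\rm i})},$$

and this norm is at most $2/L$. Now (F1) gives $\mathrm{KL}(\Pi^{\rm i}\|\Pi)\le C/L^2$, so $\Pi^{\rm i}(\mathcal A)\ge0.9$ by Pinsker's inequality. Since $Q$ varies by at most one on $\mathcal A$, we conclude that $d\Pi/d\Pi^{\rm i}\le4$ on $\mathcal A$.

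*The law $\Pi$.* Lemma 4.3 and (6) apply under $\Pi^{\rm i}$. Since $J\le L$, they show with (5) that $\Pi^{\rm i}(\mathcal A\setminus\mathcal G)\le(J+1)e^{-L/2}$. The density bound and (7) give the first claim.

*The law $\Pi^{\rm f}$.* By the last part of Lemma 4.3, the points $Z_0,\dots,Z_J$ under $\Pi^{\rm f}$ and $\Pi^{\rm i}$ can be coupled step by step, as long as $a_j(Z_j)\le L^2\sqrt P$. The event $\mathcal A$ depends only on these points, so $\Pi^{\rm f}(\mathcal A)\ge0.9-Je^{-L/2}$. The forward case of Lemma 4.3 and (6) give the second claim. ∎

*Proof of Theorem 3.4.* Exactness is Proposition 3.3. The expected number of calls is $O(B^2PL^6)$ in step 3, $O(JnB^2L)$ in steps 2 and 4, and $O(J^3B^2)$ in step 6. The total is a sum of multiples of independent Poisson variables whose means do not depend on the solver. Its root mean square is therefore $O(B^2PL^{14})$.

Fix an anchor as in Proposition 4.4. On $\mathcal G$ the density $d\Pi/d\Pi^{\rm f}$ varies by a factor of at most $e^2$, and its $\Pi^{\rm f}$-average there lies in $[\frac12,2]$. Hence $c\le d\Pi/d\Pi^{\rm f}\le C$ on $\mathcal G$. By Lemma 3.2, a move within $\mathcal G$ is accepted with probability at least $c$. The contribution of this anchor to $\mathcal E_K(f)$ is thus at least

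$$c\,\mathbb E\big[(f(U)-f(U'))^2\,\mathbf 1_{\mathcal G}(\omega)\mathbf 1_{\mathcal G}(\omega')\big],$$

where $\omega\sim\Pi^{\rm f}$ and $\omega'$ is proposed from $\omega$.

The two histories are linked only through $G_\star$, so their maximal correlation is at most $e^{-L}$. After expanding the square, we may make them independent at an error of $Ce^{-L}$. We then change back to $\Pi\otimes\Pi$ and remove the indicators. This gives the lower bound $c\operatorname{Var}(f(U)\mid Z_\star)-Ce^{-L/4}$. Averaging over the anchor,

$$\mathbb E\operatorname{Var}(f(U)\mid Z_\star)\le C\mathcal E_K(f)+Ce^{-L/4}.$$

Given $U$, the anchor has law $\mathcal N((1-T)U,T(1-T)\mathrm{Id})$, whose Fisher information in $U$ is at most $8\beta\,\mathrm{Id}$. Lemma 3.1(i) and the choice of $L$ give the first inequality in (4).

Since $K$ is positive semidefinite, $\operatorname{Var}(Kf)\le\operatorname{Var}f-\mathcal E_K(f)$. As $K$ maps $\mathcal F_b$ to itself, iteration gives the second inequality. ∎

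## 5 The price of exactness

Throughout this section, $H$ is sufficiently large, $d=\lceil H^8\rceil$ and $B\ge H^{25}$.

### 5.1 A lower bound for all exact kernels

**Theorem 5.1.** Let $K$ be an exact kernel, not necessarily reversible, with cost at most $B^2P$, where $1\le P\le H$. There is a solver with

$$\|\nabla^2\Phi\|_{\rm op}\le1/H,\qquad \mathrm{KL}(\mu\|\gamma)\le H,\tag8$$

and with $|\nabla\Phi|^2\le CH^3\log H$, and there is an $f\in\mathcal F_b$, such that

$$\operatorname{Var}_\mu f\ge c,\qquad \mathcal E_K(f)\le CP/H.$$

We take a random potential and exhibit a quadratic statistic of it whose conditional mean points towards the current state. Exact invariance forces the same statistic to point towards the next state. But solver calls change its conditional mean only slowly, so the state cannot move far.

**The random solver.** Put $A=\sqrt{H/8}$, $D=\lceil H^2\rceil$ and $\hat u=u/|u|$. Let $\mathcal H$ be the orthogonal sum of the spaces of symmetric tensors of orders $D$ and $D+1$ over $\mathbb R^d$. Define the unit vector

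$$\varphi(u)=2^{-1/2}\big(\hat u^{\otimes D},\hat u^{\otimes(D+1)}\big)\in\mathcal H.$$

Let $\zeta$ be a smooth $[0,1]$-valued function of $|u|/\sqrt d$ that vanishes on $[0,\frac14]$ and equals one on $[\frac12,\infty)$. For $z\in\mathcal H$, set

$$g(u)=A\,\zeta(u)\,\langle z,\varphi(u)\rangle.$$

For standard Gaussian $z$, this is a radial extension of a mixed spherical spin glass Hamiltonian.

With $\sigma=B/\sqrt{2\pi}$, the solver returns $Y=B\,\mathbf 1\{g(u)+\sigma\varepsilon>0\}$ for a fresh $\varepsilon\sim\mathcal N(0,1)$. Thus $\Phi=p\circ g$, where $p-B/2$ is odd, $p'(x)=e^{-x^2/(2\sigma^2)}$ and $|p''|\le1/\sigma$.

**Lemma 5.2.** For standard Gaussian $z$, with probability at least $1-e^{-d}$, we have $\|\nabla^2\Phi\|_{\rm op}\le1/H$ and $|\nabla\Phi|^2\le CH^3\log H$ everywhere.

The proof is given in Appendix A.

**The statistic.** Let $\iota_i$ contract a symmetric tensor with the $i$-th basis vector. For $m=(m_D,m_{D+1})\in\mathcal H$, put

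$$\Omega_im=(\iota_im_{D+1},\ \iota_i^{\mathsf T}m_D),\qquad V(z)=\big(\langle z,\Omega_iz\rangle\big)_{i\le d}.$$

Each $\Omega_i$ is symmetric and traceless, and $V(\varphi(u))=\hat u$.

**Lemma 5.3.** If $0\preceq\Lambda\preceq\mathrm{Id}$ on $\mathcal H$ and $m\in\mathcal H$, then

$$\sum_{i\le d}\langle\Omega_im,\Lambda\,\Omega_im\rangle\le2|m|^2\Big(1+\frac{\operatorname{tr}\Lambda}D\Big).$$

*Proof.* At the cost of a factor two, we treat the two components of $\Omega_im$ separately. The first contributes at most $\sum_i|\iota_im_{D+1}|^2=|m_{D+1}|^2$.

The vector $\iota_i^{\mathsf T}m_D$ is the symmetrized tensor product of the $i$-th basis vector and $m_D$. These vectors have Gram matrix

$$\langle\iota_i^{\mathsf T}m_D,\iota_k^{\mathsf T}m_D\rangle=\frac{\delta_{ik}|m_D|^2+D\langle\iota_km_D,\iota_im_D\rangle}{D+1}.$$

This is $|m_D|^2/(D+1)$ times the identity, plus a positive semidefinite matrix of trace at most $|m_D|^2$. The operator $\sum_i(\iota_i^{\mathsf T}m_D)(\iota_i^{\mathsf T}m_D)^{\mathsf T}$ has the same nonzero eigenvalues. Its trace against $\Lambda$ is therefore at most $|m_D|^2(\operatorname{tr}\Lambda/D+1)$. ∎

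*Proof of Theorem 5.1.* **Step 1: the joint law.** Draw $(z,U)$ with density proportional to $e^{-\Phi(U)}$ with respect to the standard Gaussian law on $\mathcal H\times\mathbb R^d$. Given $z$, the point $U$ has the posterior law $\mu_z$. Apply $K$ to obtain $U'$. By exactness,

$$(z,U')\text{ has the same law as }(z,U).\tag9$$

Let $t=\langle z,\varphi(U)\rangle$. Given $(U,t)$, the part of $z$ orthogonal to $\varphi(U)$ is standard Gaussian. Given $U$, the variable $t$ has potential $t^2/2+p(A\zeta(U)t)$, whose second derivative is at least $\frac12$. Its mode lies in $[-A,0]$, and in $[-A,-3A/4]$ if $\zeta(U)=1$. In particular, $\mathbb E|t|\le A+2$ and $\|t\|_4\le CA$.

Under the product law, $\Phi(U)-B/2$ has mean zero. By Jensen's inequality, the relative entropy of the law of $(z,U)$ with respect to the product law is at most

$$\mathbb E[B/2-\Phi(U)]\le A\,\mathbb E|t|\le2A^2=H/4.\tag{10}$$

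By (F3), $\mathbb P(\zeta(U)\ne1)\le CH/d$. Chebyshev's inequality then gives

$$\mathbb P(t^2-1<A^2/8)\le C/H.\tag{11}$$

**Step 2: a martingale.** Let $\mathcal T_k$ be generated by $U$, $t$, the internal randomness of $K$, and the values $g(u)+\sigma\varepsilon$ behind the first $k$ calls. The next query point is $\mathcal T_k$-measurable, and $U'$ is $\mathcal T_\infty$-measurable.

Given $\mathcal T_k$, the vector $z$ is Gaussian with mean $m_k$ and covariance $\Sigma_k$. Here $m_0=t\varphi(U)$ and $\Sigma_0=\mathrm{Id}-\varphi(U)\varphi(U)^{\mathsf T}$. The Gaussian update formulas read

$$m_{k+1}=m_k+\eta_ke_k,\qquad \Sigma_{k+1}=\Sigma_k-e_ke_k^{\mathsf T}.$$

In these, $e_k$ is $\mathcal T_k$-measurable with $|e_k|\le A/\sigma$, and $\eta_k$ is standard normal given $\mathcal T_k$. We set $e_k=0$ after the last call.

Put $\Lambda_k=\sum_{l<k}e_le_l^{\mathsf T}=\Sigma_0-\Sigma_k\preceq\mathrm{Id}$. The cost bound and the Burkholder–Davis–Gundy inequality give

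$$\|\operatorname{tr}\Lambda_k\|_2\le CA^2P,\qquad \|m_k\|_4^2\le CA^2P.\tag{12}$$

Let $V_k=\mathbb E[V(z)\mid\mathcal T_k]$. Its $i$-th coordinate is $\langle m_k,\Omega_im_k\rangle+\operatorname{tr}(\Omega_i\Sigma_k)$, so $V_0=(t^2-1)\hat U$. The increment of this coordinate is

$$2\eta_k\langle e_k,\Omega_im_k\rangle+(\eta_k^2-1)\langle e_k,\Omega_ie_k\rangle.$$

Consequently,

$$\mathbb E\big[|V_{k+1}-V_k|^2\mid\mathcal T_k\big]=\sum_i\big(4\langle e_k,\Omega_im_k\rangle^2+2\langle e_k,\Omega_ie_k\rangle^2\big).$$

Compare this with $F_k=\sum_i\langle\Omega_im_k,\Lambda_k\Omega_im_k\rangle$. We have $F_0=0$, and since $\Lambda_{k+1}=\Lambda_k+e_ke_k^{\mathsf T}$,

$$\mathbb E[F_{k+1}-F_k\mid\mathcal T_k]\ge\sum_i\big(\langle e_k,\Omega_im_k\rangle^2+\langle e_k,\Omega_ie_k\rangle^2\big).$$

Thus $\mathbb E|V_k-V_0|^2\le4\,\mathbb EF_k$. Lemma 5.3, (12) and $A^2P\le D$ now give

$$\mathbb E|V_\infty-V_0|^2\le CA^2P\,(1+A^2P/D)\le CA^2P.\tag{13}$$

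**Step 3: the jump is small.** By (9),
$$0=\mathbb E\langle V(z),\hat U'-\hat U\rangle=\mathbb E\langle V_\infty,\hat U'-\hat U\rangle.$$
Since $\langle\hat U,\hat U'-\hat U\rangle=-\frac12|\hat U'-\hat U|^2$, this says that

$$\tfrac12\,\mathbb E\big[(t^2-1)|\hat U'-\hat U|^2\big]=\mathbb E\langle V_\infty-V_0,\hat U'-\hat U\rangle.$$

Let $S=\mathbb E|\hat U'-\hat U|^2$. By (11), the left side is at least $A^2S/16-C$. By (13), the right side is at most $CA\sqrt{PS}$. Hence $S\le CP/H$.

**Step 4: choice of the solver and the test function.** By (10) and the chain rule, $\mathbb E\,\mathrm{KL}(\mu_z\|\gamma)\le H/4$. By (10) and (F3), the conclusion of Lemma 5.2 fails with probability at most $CH/d$ under the present law of $z$. Markov's inequality therefore yields a $z$ that satisfies all the stated bounds and has $\mathbb E[|\hat U'-\hat U|^2\mid z]\le4S$. Fix this $z$.

Let $f_\theta(u)=\cos\langle\theta,\hat u\rangle$ with $\theta\sim\gamma$. Then $\mathbb E_\theta\,\mathcal E_K(f_\theta)\le2S$. By (F3), two independent draws from $\mu_z$ satisfy $|\langle\hat u,\hat u'\rangle|\le\frac12$ with probability at least $1-CH/d$. For such a pair, $\mathbb E_\theta(f_\theta(u)-f_\theta(u'))^2\ge c$. Hence $\mathbb E_\theta\operatorname{Var}_\mu f_\theta\ge c$.

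The variance is at most one, so it exceeds $c/2$ with probability at least $c/2$. By Markov's inequality, one such $\theta$ also has $\mathcal E_K(f_\theta)\le CS$. ∎

*Proof of Theorem 3.5.* For the upper bound, apply Theorem 3.4 with $P=H$ and $\delta=\delta_0/2$, and iterate the kernel a constant number of times.

For the lower bound, let $K$ have the required property and cost at most $B^2P$, with $1\le P\le H$. The solver of Theorem 5.1 has $\beta=1$ and $C_{\rm P}=2$, by (8) and (F1). For its test function,

$$CP/H\ge\mathcal E_K(f)=\operatorname{Var}_\mu f-\operatorname{Cov}_\mu(f,Kf)\ge c-\sqrt{\delta_0}.$$

For small $\delta_0$ this forces $P\ge cH$. ∎

The hard posteriors have $I\le CH^3\log H$. In terms of $I$ alone, our bounds therefore place the optimal cost between $I^{1/3}$ and $I^{1/2}$ units, up to logarithms. We do not close this gap.

### 5.2 Inexact sampling of the same posteriors

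**Theorem 5.4.** There is an algorithm that needs no starting point, makes at most $CB^2\log H$ solver calls, and returns a sample within total variation distance $CH^{-1/2}$ of $\mu$ for every solver satisfying (8).

*Proof.* Let $h=1/d$. Consider the ideal scheme that starts at $x=0$ and, for $s=1,1-h,\dots,h$, replaces $x$ by a draw from $\mathcal N(x-h\nabla\Phi_s(x),h\,\mathrm{Id})$.

The reweighted Brownian motion has drift $-v_{1-t}(W_t)$; see [13]. This drift is a martingale. By the Poincaré inequality for $\mu$, its terminal value $-\nabla\Phi(U)$ has total variance at most $2d/H^2$. Freezing the drift on intervals of length $h$ thus causes an integrated mean square error of at most $2hd/H^2=2/H^2$. By Lemma 2.4, replacing $v_s$ by $\nabla\Phi_s$ causes a mean square error of at most $2/H$. By Girsanov's theorem and Pinsker's inequality, the ideal scheme has total variation error $O(H^{-1/2})$.

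To implement a step, put $n_s=\lceil B^2h/(2s)\rceil$ and $\lambda_s=(B^2h/(2sn_s))^{1/2}\le1$. Draw independent $\xi_0,\dots,\xi_{n_s}\sim\gamma$. For $i\ge1$, obtain $Y_i$ at $x+\sqrt s\,\xi_i$ and draw a sign $\epsilon_i$ with mean $\lambda_s(1-2Y_i/B)$. Add to $x$ the vector

$$\sqrt{h/2}\,\Big(\xi_0+n_s^{-1/2}\sum_{i\ge1}\epsilon_i\xi_i\Big).$$

Gaussian integration by parts gives $w:=\mathbb E[\epsilon_i\xi_i]=-2\lambda_s\sqrt s\,\nabla\Phi_s(x)/B$. The increment therefore has mean $-h\nabla\Phi_s(x)$. Moreover, $\epsilon_i\xi_i$ has covariance $\mathrm{Id}-ww^{\mathsf T}$, with $|w|^2\le C/B$, and third absolute moment $O(d^{3/2})$.

Convolution with the law of $\xi_0$ turns any indicator into a function with bounded derivatives up to order three. Lindeberg's replacement argument then bounds the total variation error of one step by $C(d^{3/2}n_s^{-1/2}+1/B)\le Cd^2/B$. The total over $d$ steps is $O(d^3/B)=O(1/H)$. The number of calls is $\sum_sn_s\le d+B^2(1+\log d)$. ∎

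On the class (8), exact kernels thus need of order $H$ unit evaluations, whereas $O(\log H)$ suffice if a vanishing bias is allowed. This gives a theoretical reason for the use of cheap inexact kernels, as in [16].

## 6 Application to analytic potentials

The potentials of Section 5 vary on very fine scales. When the potential has no such scales, the annealing in Algorithm 3 can be dropped.

**Proposition 6.1.** Assume (A2). Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with $\mathbb E\|\xi\|\le w$ for $\xi\sim\gamma$, where $w\ge1$. Suppose that for all $u$ and all $\|v\|\le1$, the map $x\mapsto\Phi(u+xv)$ extends holomorphically to the unit disc with modulus at most $M$, where $M\ge B$. Then there is a reversible exact kernel with spectral gap at least $c$ and cost at most $CB^2C_{\rm P}w^2\log^3M$.

*Proof.* We use a high-order smoothing kernel, in the spirit of [18]. Let $k=\lceil C\log M\rceil$ and $\tau=c/(w\sqrt k)$, so that $\mathbb P(\tau\|\xi\|>\frac12)\le2^{-k}$. By the extremal property of Chebyshev polynomials, every polynomial $q$ of degree at most $k$ satisfies

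$$|q(0)|\le\Big(\frac{k+1}{k-1}\Big)^k\sup_{[\tau^2/k^2,\,\tau^2]}|q|.$$

By duality, there are finitely many $s_i\in[\tau^2/k^2,\tau^2]$ and weights with $\sum_i|c_i|\le9$ such that $\sum_ic_iq(s_i)=q(0)$ for all such $q$.

Put $\Psi=\sum_ic_i\Phi_{s_i}$. On the event $\tau\|\xi\|\le\frac12$, apply Cauchy's estimates to the even part of $x\mapsto\Phi(u+x\xi)$. On the complement, use $0\le\Phi\le B$. This gives $|\Psi-\Phi|\le CM2^{-k}\le1$.

By bounded perturbation [4], the measure proportional to $e^{-\Psi}\gamma$ has Poincaré constant at most $CC_{\rm P}$. By Lemma 3.1, $O(C_{\rm P}Bk^2/\tau^2)$ cloud steps, each with $O(B)$ expected calls, form a reversible kernel for it with gap at least $\frac12$.

Use this kernel as a proposal, and accept by Algorithm 2 with $\Delta=(\Psi-\Phi)(u')-(\Psi-\Phi)(u)$. Sampling $i$ proportionally to $|c_i|$ gives an estimate of $\Delta$ with range $O(B)$ from four calls. The resulting kernel is $\mu$-reversible for every solver. Under the hypotheses, $|\Delta|\le2$, so the two kernels have comparable Dirichlet forms and the two targets have comparable variances. ∎

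**Example 6.2.** Let $\Phi(u)=\sum_{i\le d}\rho(u_i)$, where $\rho:\mathbb R\to[0,1]$ is fixed, bounded and holomorphic on the strip $|\operatorname{Im}x|\le1$. Let $B\ge d\ge2$. Take the maximum norm, so that $w=O(\sqrt{\log d})$ and $M=O(B)$. By tensorization, $C_{\rm P}=O(1)$. The kernel of Proposition 6.1 then decorrelates at the cost of $O(\log d\,\log^3B)$ unit evaluations. For product targets, the optimally tuned pseudo-marginal random walk needs of order $d$ [19].

## 7 Conclusions

For Gaussian priors and bounded unbiased solvers, the worst-case solver cost of an exactly invariant kernel on well-conditioned problems is linear in the information gain, up to powers of $\log B$. The kernel that attains this bound spends almost all of its work on single noisy calls and makes only one accurate decision per transition. The lower bound is caused by exactness itself, since an inexact sampler handles the same posteriors at logarithmic cost.

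The results are theoretical. The logarithmic powers have not been optimized, and the unit $B^2$ is pessimistic for solvers whose variance is much smaller than their squared range. The lower bound applies to kernels that are invariant for all solvers and see only scalar, independent outputs. It remains open to find the sharp exponent of $I$, and to determine what can be gained from vector-valued solver outputs.

## A Proof of Lemma 5.2

For orthonormal $e,e'\in\mathbb R^d$ and $k\in\{0,1,2\}$, let

$$X_k(e,e')=\partial_\theta^k\,\langle z,\varphi(e\cos\theta+e'\sin\theta)\rangle\big|_{\theta=0}.$$

Along a great circle the field is stationary, with covariance $\frac12(\cos^D\theta+\cos^{D+1}\theta)$. Hence $X_k$ is a centred Gaussian field with variance at most $CD^k$. Its coefficient vector in $\mathcal H$ is a $CD^3$-Lipschitz function of $(e,e')$, and these pairs form a bounded subset of $\mathbb R^{2d}$. Dudley's entropy bound and Gaussian concentration [6] give, with probability at least $1-e^{-d}$,

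$$\sup|X_k|\le CD^{k/2}\sqrt{d\log d},\qquad k=0,1,2.$$

These suprema bound the value, the gradient and the Hessian of $\langle z,\varphi\rangle$ on the unit sphere. On the support of $\zeta$, the first and second derivatives of $u\mapsto\hat u$ and of $\zeta$ have norms $O(d^{-1/2})$ and $O(d^{-1})$. Therefore

$$|\nabla g|^2\le CA^2D\log d\le CH^3\log H,$$
$$\|\nabla^2g\|_{\rm op}\le CAD\sqrt{\frac{\log d}d}\le CH^{-3/2}\sqrt{\log H}.$$

Finally, $|\nabla\Phi|\le|\nabla g|$ and $\|\nabla^2\Phi\|_{\rm op}\le\|\nabla^2g\|_{\rm op}+|\nabla g|^2/\sigma$. The latter is at most $1/H$ for large $H$. ∎
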